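# Version Spaces, Set Partitions, and the Limits of Improving on Enumeration

Claude

*Autonomous unpublished manuscript*

Running Head: Version Spaces and Enumeration

## Abstract

This paper determines how large the specific boundary of a version space can grow on a given amount of evidence. The hypotheses are Kelly's structural descriptions consisting of one function-free atom with $n$ universally quantified places. They correspond to set partitions, so their number is the Bell number $B(n)$. For each fixed real $\kappa\ge1$, with $k=\lfloor\kappa\rfloor$, the largest boundary on $n^\kappa$ facts has $B(n)^{\alpha+o(1)}$ members, where

$$\alpha=\max\left\{\frac{2k}{2k+1},\ \frac{(2k+2)(\kappa-1)}{k(2k+3)}\right\}.$$

On $n^{c\ln n}$ facts, with $c>0$ fixed, the largest boundary is an exponentially small fraction of the space if and only if $c<1/2$. Up to polynomial factors, these sizes are also the optimal worst-case cost of listing the boundary. No complexity-theoretic assumption is used.

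## Keywords

- version space
- partition lattice
- lower bound
- antichain
- refinement
- enumeration

## 1. Introduction

In this paper, I ask how much a version space procedure can gain over testing every hypothesis in turn. The question comes from (Kelly, n.d.), which studies the structural descriptions obtained by identifying bound variables in a single $n$-place pattern. Kelly observes that the standard procedure can do far worse than enumeration on this space, because it reaches the same hypothesis along many paths. He then shows that the natural subroutine for avoiding the repetitions faces an NP-complete problem. He remarks that the specific boundary SPEC can be very ragged, and he offers the NP-completeness result as suggestive evidence that little improvement is possible.

The amount of improvement available in the worst case can be determined for this space, and it depends on the amount of evidence. First, for polynomially many facts (at least $n$), I find the $n$th root of the largest possible size of SPEC to within a constant factor. With $n$ facts, SPEC can already have about $B(n)^{2/3}$ members. Nearly $n^{11/6}$ further facts cannot raise this exponent. It then climbs to $4/5$, which it reaches at $n^2$ facts, stalls again, and continues toward 1 along an infinite staircase. Second, there is a sharp threshold at $n^{(1/2)\ln n}$ facts, beyond which SPEC can contain an $e^{-o(n)}$ fraction of all hypotheses. Third, a simple incremental procedure meets these bounds up to a polynomial factor. The lower bounds apply to every procedure that lists SPEC, and to every deterministic procedure that examines the evidence only by testing hypotheses.

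Finally, the same examples bound the size of conjectures in induction by refinement, when all axioms are single atoms.

## 2. Version Spaces for a Single Relation

Let $V=\{1,\dots,n\}$, and call its members *points*. A partition $\pi$ of $V$ with blocks $S_1,\dots,S_j$ determines the hypothesis

$$T(y)\longleftrightarrow(\forall x_1)\cdots(\forall x_j)\,P(y,u_1,\dots,u_n),$$

in which $u_i$ is the variable $x_l$ whenever $i\in S_l$. Up to logical equivalence, these hypotheses make up Kelly's class $C(n)$. I identify each with its partition. Write $\pi\le\beta$ when $\pi$ refines $\beta$. This holds just in case the right-hand side of $\pi$ entails that of $\beta$, so finer partitions are more specific.

A *fact* is a pair of literals $T(a)$, $\neg P(a,c_1,\dots,c_n)$. Its *pattern* is the partition that puts $i$ and $j$ together when $c_i$ and $c_j$ are the same name. The fact refutes $\pi$ exactly when $\pi$ refines its pattern, and no other evidence matters.[1] So I identify facts with their patterns, and evidence with a set $E$ of partitions. Define

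$$\mathrm{SPEC}(E)=\text{the set of minimal partitions that refine no member of }E,$$

$$M(n,m)=\max\{\,|\mathrm{SPEC}(E)| : |E|\le m\,\}.$$

A *split* of a block $S$ divides it into two nonempty *sides*. Every refinement of a refuted partition is refuted. Hence an unrefuted $\pi$ belongs to $\mathrm{SPEC}(E)$ if and only if every split of every one of its blocks yields a refuted partition.

Suppose $\pi\in\mathrm{SPEC}(E)$ and $\beta\in E$ refutes the result of a split of $S$. Call $\beta$ a *witness* for that split. A witness keeps together each side and each block of $\pi$ other than $S$. It separates the two sides, since it does not refute $\pi$. Different splits of $S$ therefore have different witnesses. There are $2^{|S|-1}-1$ splits, so if $|E|\le m$,

$$|S|\le 1+\log_2(m+1).\tag{1}$$

I will use the classical estimate (de Bruijn, 1958)

$$\ln B(n)=n\,(\ln n-\ln\ln n-1+o(1)).\tag{2}$$

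## 3. Version Space Maintenance and Boundary Size

The cost of the version space method (Mitchell, 1982) is governed by the sizes of its boundary sets. Haussler (Haussler, 1988) showed that a boundary can be exponential in the number of examples, even for conjunctive concepts. Boolean examples can be transferred to $C(n)$ by restricting attention to the refinements of a fixed pairing of the points, which is also the device in Kelly's reduction from set cover. But a pairing has only $2^{n/2}$ refinements, and this is $B(n)^{o(1)}$.

When the evidence is unlimited, every antichain of partitions occurs as SPEC. Canfield (Canfield, 1998) found the size of the largest antichain up to a constant factor, and it is within a polynomial factor of $B(n)$. That theorem does not say how much evidence a large boundary requires. I know of no earlier determination of the growth of $M(n,m)$ for polynomial or quasi-polynomial $m$.

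The nearest precedent in form is the theorem of Moon and Moser (Moon, 1965) on the number of maximal cliques in a graph, which fixes the worst-case cost of listing them (Tomita, 2006). A different question is the cost of listing a boundary as a function of its own size. That question has been studied closely for boolean lattices (Fredman, 1996) (Kobayashi, 2026), and I do not address it.

Two ideas used below are borrowed. Partitions whose block sizes are restricted by a number and its double appear in Canfield's solution of Rota's problem (Canfield, 1978). The strategy of describing a family by a short record of greedily chosen steps comes from (Kleitman, 1982); see (Noel, 2018) for its use in counting antichains.

## 4. The Problem of Ragged Boundaries

Inequality (1) allows blocks of logarithmic size on polynomial evidence. By (2), a count of all partitions with such blocks would leave open the possibility that $M(n,m)=B(n)^{1-o(1)}$. The actual growth is as follows.

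**Theorem 1:**

For each integer $k\ge1$ there is a constant $C$ such that, for all sufficiently large $n$ and all integers $m$ with $n^k\le m\le n^{k+1}$,

$$(\rho/C)^n\le M(n,m)\le(C\rho)^n,\qquad\text{where}\quad \rho=\max\left\{n^{\frac{2k}{2k+1}},\ (m/n)^{\frac{2k+2}{k(2k+3)}}\right\}.$$

The lower bound is attained by facts whose patterns have only two blocks.

**Corollary 1:**

For each fixed real $\kappa\ge1$, with $k=\lfloor\kappa\rfloor$,

$$M(n,\lfloor n^\kappa\rfloor)=B(n)^{\alpha(\kappa)+o(1)},\qquad\alpha(\kappa)=\max\left\{\frac{2k}{2k+1},\ \frac{(2k+2)(\kappa-1)}{k(2k+3)}\right\}.$$

| range of $\kappa$ | $\alpha(\kappa)$ |
|---|---|
| $1$ to $11/6$ | $2/3$ |
| $11/6$ to $2$ | $4(\kappa-1)/5$ |
| $2$ to $43/15$ | $4/5$ |
| $43/15$ to $3$ | $3(\kappa-1)/7$ |
| $3$ to $109/28$ | $6/7$ |
| $109/28$ to $4$ | $8(\kappa-1)/27$ |

Figure 1: amount of evidence vs. exponent of the largest boundary

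**Proof of theorem:** We begin with the examples.

**Lemma a:** Let $h\ge1$ be an integer and let $s=2h+1$. Divide $V$ into groups, each with at least $2s$ and at most $g$ points. There is a set $E$ of at most $ng^{h-1}$ two-block facts such that $\ln|\mathrm{SPEC}(E)|$ is at least the sum, over the groups, of

$$\gamma\left(\ln\gamma-\ln s-\frac{\ln\gamma}{s}\right)-O\!\left(\frac{\gamma\ln s}{s}+s\ln\gamma\right).\tag{3}$$

Here $\gamma$ is the size of the group, and the implied constant is absolute.

Let $E$ contain $\{A,V\setminus A\}$ for each nonempty set $A$ of at most $h$ points that lies inside one group. A group of size $\gamma$ contributes at most $\gamma^h\le\gamma g^{h-1}$ facts. A partition refines $\{A,V\setminus A\}$ just in case $A$ is a union of its blocks. So a partition is refuted just in case it has a block of at most $h$ points inside a group.

Suppose every block of $\pi$ lies inside a group and has between $h+1$ and $2h+1$ points. Then $\pi$ is unrefuted, and each split has a side of at most $h$ points. Hence $\pi\in\mathrm{SPEC}(E)$.

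To count such partitions within one group, write $\gamma=ps+u$ with $s\le u<2s$. Form $u$ fixed points into one or two blocks of permitted size. The other points can be divided into blocks of size $s$ in $(ps)!/(p!\,s!^p)$ ways. By Stirling's formula, the logarithm of this number is $p(s-1)\ln p+O(p\ln s+\ln\gamma)$. Since $|p-\gamma/s|<2$, this gives (3) and proves the lemma.

For the rest of the proof of the theorem, implied constants may depend on $k$ unless stated otherwise. Put $\Delta=m/n$, and note that $\rho\ge n^{2/3}$.

With $h=k$ and a single group, lemma a uses at most $n^k$ facts and gives a boundary of size at least $n^{2kn/(2k+1)}e^{-O(n)}$. This is the lower bound if the first term in $\rho$ is the larger.

Otherwise let $g=\lfloor\Delta^{1/k}\rfloor$, so that $n^{2/3}-1\le g\le n$. Take $h=k+1$ and $\lceil n/g\rceil$ groups of nearly equal size. Their sizes lie between $\lfloor g/2\rfloor$ and $g$. The lemma uses at most $ng^k\le m$ facts and gives a boundary of size at least

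$$g^{(2k+2)n/(2k+3)}e^{-O(n)}=\rho^ne^{-O(n)}.$$

This establishes the lower bound.

For the upper bound, the obstacle is that arbitrary facts need not single out small sets, as those of lemma a do. We show that they do so relative to a suitable reference partition, and that few reference partitions are needed.

Let $t=\lceil(\ln n)^5\rceil$. Given partitions $Q$ and $\beta$, choose in each block of $Q$ a largest intersection with a block of $\beta$, breaking ties by least element. Let $X(Q,\beta)$ be the set of points outside all the chosen intersections.

A *frame* is a partition $Q$ together with a collection of disjoint *marked* sets. Its *traces* are those sets $X(Q,\beta)$, for $\beta\in E$, that have at most $t$ points. Say that $\pi$ *fits* the frame if each marked set is a block of $\pi$ and, for each split of each unmarked block $S$, there is a trace $X$ such that

- (i) $X$ contains one side of the split, and
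- (ii) each unmarked block other than $S$ is contained in $X$ or disjoint from $X$.

**Lemma b:** If $|E|\le m\le n^{\ln n}$, there is a set of $\exp(O(n/\ln n))$ frames such that each member of $\mathrm{SPEC}(E)$ fits one of them. The implied constant is absolute.

Given $\pi\in\mathrm{SPEC}(E)$, start with $Q=\{V\}$ and no marked sets. As long as some split of an unmarked block $S$ has a witness $\beta$ with $|X(Q,\beta)|>t$, mark $S$ and replace $Q$ by the common refinement $Q\wedge\beta$. The witness keeps every block of $\pi$ other than $S$ together. So at all times, each unmarked block lies inside one block of $Q$.

At each step, every point of $X(Q,\beta)$ has the size of its block in $Q$ cut at least in half. This can happen to a given point at most $\log_2n$ times. The number of steps is therefore at most

$$(n\log_2n)/t=O(n/(\ln n)^4).$$

By (1), the pair $(\beta,S)$ used in a step is one of at most

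$$m(n+1)^{1+\log_2(m+1)}=\exp(O((\ln n)^3))$$

possibilities. The sequence of these pairs determines the final frame, which gives the stated count.

When the process stops, take a split of an unmarked block $S$, with witness $\beta$. Then $X=X(Q,\beta)$ is a trace. The two sides lie in the same block of $Q$, but in two different blocks of $\beta$. At least one side thus lies outside the chosen intersection, which proves (i). Every other unmarked block lies inside one block of $Q\wedge\beta$, and $X$ is a union of blocks of $Q\wedge\beta$. This proves (ii) and the lemma.

We also need three counting tools.

**Lemma c:** Let $\mathcal L$ be a family of sets that contains the empty set and is closed under subsets. If every split of a nonempty set $S$ has a side in $\mathcal L$, then $S$ is a disjoint union $A\cup\{v\}\cup A'$ with $A,A'\in\mathcal L$.

Let $A$ be maximal among the proper subsets of $S$ in $\mathcal L$. Choose $v\in S\setminus A$, and let $A'$ be the rest of $S$. If $A'$ is empty, we are done. Otherwise $A\cup\{v\}\notin\mathcal L$ by maximality, so $A'\in\mathcal L$.

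**Lemma d:** Suppose each of finitely many *pieces* occupies a nonempty subset of a set $U$. Assign a number $z_v>0$ to each $v\in U$, and let the weight of a piece be the product of $z_v$ over its points. If the weights of all the pieces sum to $W$, then at most $e^W\prod_{v\in U}z_v^{-1}$ collections of pieces partition $U$.

Expand the product of $(1+\text{weight})$ over all pieces. The product is at most $e^W$, and each collection that partitions $U$ contributes the term $\prod_{v\in U}z_v$.

**Lemma e** (Shearer's inequality; see (Chung, 1986))**:** Let $\mathcal T$ be a finite set of tuples of the same length. Let $I_1,\dots,I_q$ be sets of positions, with repetitions allowed, that cover each position at least $j$ times. Then $|\mathcal T|^j$ is at most the product of the sizes of the projections of $\mathcal T$ onto $I_1,\dots,I_q$.

Now fix $E$ with $|E|\le m$. By lemma b, it suffices to show that at most $\rho^ne^{O(n)}$ partitions fit a given frame.

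*Reducing the traces.* Let $c=2k+2$. A *cluster* is a subset of a trace, having more than $c$ points, together with a partition of that subset. There are at most $mt^{2j}$ clusters on $j$ points. With $z_v=1/\rho$, and for $n$ large enough that $t^2/\rho\le n^{-1/2}$, all clusters together have weight at most

$$n^{k+1}\sum_{j>2k+2}n^{-j/2}=o(1).$$

Given $\pi$ fitting the frame, choose a maximal collection of disjoint clusters made up of unmarked blocks of $\pi$. Let $Z$ be their union. Call the remaining unmarked blocks *ordinary*, and let $U$ be their union. There are at most $2^n$ choices of $U$, and $U$ determines $Z$. By lemma d, there are $O(\rho^{|Z|})$ choices for the restriction of $\pi$ to $Z$. So it remains to fix $U$ and show that there are at most $\rho^{|U|}e^{O(n)}$ choices for the ordinary blocks.

Take a split of an ordinary block $S$ of size $s$, and a trace $X$ satisfying (i) and (ii). The set $(X\cap U)\setminus S$ is a union of ordinary blocks. It has at most $c$ points, since otherwise it would supply a further cluster. Hence $|X\cap U|\le c+s$.

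Call a set *$s$-light* if it is empty or is contained in $X\cap U$ for some trace $X$ with $|X\cap U|\le c+s$. There are at most $m2^{c+s}$ such sets. Call a subset of $U$ of size $s\ge1$ *admissible* if each of its splits has an $s$-light side. We have shown that every ordinary block is admissible. Admissibility depends only on $E$, the frame and $U$.

*Choosing weights.* Let *light* abbreviate $(2k+3)$-light. There are $O(m)$ light sets, and every $(2k+2)$-light set is light. For $v\in U$, let $d_v$ be the number of light $(k+1)$-sets containing $v$, and put

$$w_v=1+d_v/\Delta,\qquad z_v=\frac1{8\rho\,w_v^4}.$$

Since $\sum_vd_v=O(m)$, we have $\prod_vw_v\le\exp(\sum_vd_v/\Delta)=e^{O(n)}$. Consequently $\prod_{v\in U}z_v^{-1}\le\rho^{|U|}e^{O(n)}$. By lemma d, we are finished if the admissible sets have total weight $O(n)$. There are four cases, according to the size $s$.

*Case 1: $s\le2k+1$.* There are at most $n^s$ sets of size $s$. Their total weight is at most $n^s\rho^{-s}\le n^{s/(2k+1)}\le n$.

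*Case 2: $s\ge2k+4$.* By lemma c, there are at most $nm^24^{c+s}$ admissible sets of size $s$. Since $2k(2k+4)\ge(2k+1)(2k+2)$ for $k\ge1$,

$$m^2\le n^{2k+2}\le\rho^{2k+4}\le\rho^s.$$

Their total weight is thus at most $n4^c2^{-s}$, and the sum over $s$ is $O(n)$.

*Case 3: $s=2k+3$.* The number of sets that contain a light $(k+2)$-set is $O(mn^{k+1})=O(n^{2k+2})$. Since $\rho^{2k+3}\ge n^{2k+1}$, their total weight is $O(n)$.

In any other admissible set $S$ of this size, every $(k+1)$-subset is light, because its complement in $S$ is not. Fix $v$, and represent each such $S$ containing $v$ by the increasing list of $S\setminus\{v\}$. These lists have $2k+2$ positions, and their projection onto any $k$ positions takes at most $d_v$ values. Apply lemma e to the $2k+2$ cyclic intervals of $k$ positions, which cover each position $k$ times. The number of lists is at most

$$d_v^{(2k+2)/k}\le w_v^4\,\Delta^{(2k+2)/k}\le w_v^4\,\rho^{2k+3}.$$

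Each of the sets has weight at most $w_v^{-4}\rho^{-(2k+3)}$. So each $v$ contributes at most 1.

*Case 4: $s=2k+2$.* If $S$ is admissible, every split of $S$ into equal halves has a light side. I claim that some light halves $A_1,\dots,A_{k+1}$ of $S$, not necessarily distinct, intersect in exactly one point $v$. Start with any light half. If the intersection so far contains two points, take an equal split that separates them and add a light side of it. The intersection loses a point and remains nonempty. After at most $k$ additions one point is left, and we may pad the sequence with repetitions.

List $S\setminus\{v\}$ in increasing order, and let $I_i$ be the set of positions occupied by $A_i\setminus\{v\}$. There are $O(1)$ possible sequences $I_1,\dots,I_{k+1}$. Fix $v$ and one such sequence. Each $I_i$ has $k$ members, and no position belongs to all of them. So each of the $2k+1$ positions is covered at most $k$ times. By adding

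$$k(2k+1)-k(k+1)=k^2$$

singletons, we can cover each position exactly $k$ times. The projection onto an $I_i$ takes at most $d_v$ values, and the projection onto a singleton takes at most $n$. By lemma e, the number of lists is at most

$$d_v^{(k+1)/k}n^k\le w_v^2\,\Delta^{(k+1)/k}\,n^k\le w_v^2\,\rho^{(2k+3)/2}\rho^{(2k+1)/2}=w_v^2\,\rho^{2k+2}.$$

Each of the sets has weight at most $w_v^{-4}\rho^{-(2k+2)}$. So each $v$ contributes $O(1)$.

The total weight is $O(n)$, as required. Q.E.D.

**Proof of Corollary:**

For $m=\lfloor n^\kappa\rfloor$ we have $\rho=n^{\alpha(\kappa)+o(1)}$, and (2) gives $\ln B(n)=(1+o(1))\,n\ln n$. Q.E.D.

The examples account for the flat stretches in Figure 1. Longer blocks give more partitions, but lengthening the blocks of lemma a from $2k+1$ to $2k+3$ requires facts about sets of size $k+1$. With fewer than $n^{k+1}$ facts, we can afford these only by confining the blocks to groups. The gain exceeds the loss only when

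$$\kappa>k+1-\frac{k}{(k+1)(2k+1)}.$$

The upper bound says that no other use of the extra facts raises the exponent.

Large boundaries also occur at modest sizes. Take $n=13$ and the thirteen facts that each single out one point. Then SPEC consists of all partitions into pairs and triples. There are 870,870 of these, among 27,644,437 hypotheses in all.

## 5. The Threshold for an Exponential Saving

As $\kappa$ grows, $\alpha(\kappa)$ tends to 1. It is natural to ask how much evidence it takes before the boundary can be nearly as large as the whole space.

**Theorem 2:**

Fix $\varepsilon\in(0,1)$. Let $\kappa=\kappa(n)$ tend to infinity, with $2\kappa\le(1-\varepsilon)\ln n$. Then

$$\ln M(n,\lfloor n^\kappa\rfloor)=n\left(\ln n-\ln(2\kappa)-(1+o(1))\frac{\ln n}{2\kappa}\right).$$

**Corollary 2:**

Fix $x>0$ and let $m=\lfloor n^{(x/2)\ln n}\rfloor$. Then $M(n,m)=B(n)\,e^{-(\varphi(x)+o(1))n}$, where

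$$\varphi(x)=\begin{cases}1/x+\ln x-1&\text{if }x<1,\\[2pt]0&\text{if }x\ge1.\end{cases}$$

In particular, $\varphi(x)>0$ if and only if $x<1$.

**Proof of theorem:** For the lower bound, apply lemma a with one group and $h=\lfloor\kappa\rfloor$. Then $s=2\kappa+O(1)$, and the error term in (3) is $o(n)$. An error of this size is absorbed in the stated formula, because $(\ln n)/(2\kappa)\ge1$.

For the upper bound, let $m=\lfloor n^\kappa\rfloor$ and fix $E$ with $|E|\le m$. Fix $\delta\in(0,\varepsilon)$, and put

$$b=\lceil(1+\delta)(2\kappa+1)\rceil,\qquad\lambda=\frac be\left(\frac nb\right)^{1/b}.$$

Since $b\le(1-\varepsilon^2)\ln n+O(1)$, we have $\lambda\ge b$ for large $n$. Hence

$$\sum_{s=1}^b\frac{\lambda^s}{s!}\le\left(\frac\lambda b\right)^b\sum_{s=1}^b\frac{b^s}{s!}\le\left(\frac{e\lambda}b\right)^b=\frac nb.$$

Let $R(N)$ be the number of partitions of $N$ points into blocks of size at most $b$. It is nondecreasing in $N$, and its exponential generating function is $\exp(\sum_{s=1}^b\xi^s/s!)$. Evaluating at $\xi=\lambda$ gives $R(N)\le N!\,\lambda^{-N}e^{n/b}$. Moreover, $n!/(n-u)!\ge(n!)^{u/n}\ge(n/e)^u$. So for $0\le u\le n$,

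$$R(n-u)\le n!\,\lambda^{-n}e^{n/b}\,(e\lambda/n)^u.\tag{4}$$

Fix one of the $e^{o(n)}$ frames supplied by lemma b. Let $\mathcal L$ consist of the empty set and all subsets of traces. It has at most $mt^j$ members of size $j$. By (i) and lemma c, the sets of size $s$ that can be unmarked blocks of a partition fitting the frame number at most

$$F_s=nm^2(2t)^s.$$

A partition fitting the frame is determined by two things. The first is its collection of unmarked blocks of size greater than $b$, covering $u$ points, say. The second is a partition of at most $n-u$ remaining points into blocks of size at most $b$. Sum (4) over all choices of the first, and expand a product as in lemma d. The number of partitions fitting the frame is then at most

$$n!\,\lambda^{-n}e^{n/b}\exp\left(\sum_{s>b}F_s\,(e\lambda/n)^s\right).$$

Since $b\to\infty$ and $b\le\ln n$, we have $2te\lambda/n=n^{-1+o(1)}$. For $s>b$ we also have

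$$nm^2\le n^{2\kappa+1}\le n^{s/(1+\delta)}\le n^{(1-\delta/2)s}.$$

So for large $n$, the term with index $s$ is at most $n^{-\delta s/3}$, and the sum is $o(1)$. Adding over the frames and applying Stirling's formula, we obtain

$$\ln|\mathrm{SPEC}(E)|\le n\left(\ln n-\ln b-\frac{\ln n}{b}+o(1)\right).$$

Finally, $2\kappa\le b=(1+\delta+o(1))\,2\kappa$, and $\delta$ can be taken arbitrarily small. Q.E.D.

**Proof of Corollary:**

For $x<1$, set $2\kappa=x\ln n$ in the theorem and subtract (2). For $x\ge1$, note that $M(n,m)$ is nondecreasing in $m$ and never exceeds $B(n)$. The result follows because $\varphi(x')\to0$ as $x'$ increases to 1. Q.E.D.

## 6. Prospects for Improvement

Eliminating repeated visits to a hypothesis does not by itself achieve these bounds. The single fact $\{\{1\},V\setminus\{1\}\}$ refutes $B(n-1)\ge B(n)/n$ hypotheses. A search that climbs through every refuted hypothesis, even without repetition, therefore saves at most a factor of $n$ over enumeration on this evidence. Nevertheless, $M(n,m)$ is the right measure of the cost.

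**Theorem 3:**

1. Any procedure that lists SPEC takes at least $M(n,m)$ steps on some evidence of at most $m$ facts.
2. Suppose a deterministic procedure examines the evidence only by testing hypotheses of $C(n)$ for consistency with it. Suppose also that it determines the version space, in any representation, for all evidence of at most $m+1$ facts. Then it makes at least $M(n,m)$ tests on some evidence of at most $m$ facts.
3. SPEC can be maintained as a list through any sequence of $m$ facts in total time $M(n,m)\,(n+m)^{O(1)}$.

**Proof:**

Part 1 is immediate. Part 2 is the familiar argument that a border must be examined (Mannila, 1997). Choose $E$ attaining $M(n,m)$, and suppose some $\pi\in\mathrm{SPEC}(E)$ is never tested. All proper refinements of $\pi$ are already refuted. So adding a fact with pattern $\pi$ changes the status of $\pi$ and of nothing else. The procedure receives the same answers on $E$ and on $E\cup\{\pi\}$, although their version spaces differ.

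For part 3, use the following analogue of Berge's method for hypergraph transversals (Berge, 1989). Initially SPEC contains only the partition into singletons, and $E$ is empty.

```
REVISE(SPEC, E, β)
     Add β to E;
     Let CAND contain each member of SPEC not refuted by β;
     For each member of SPEC refuted by β,
          add to CAND every result of merging two of its blocks;
     Sort CAND and remove repetitions;
     Set SPEC to the members of CAND that are
          minimal among the partitions unrefuted by E.
```

Every member $\pi'$ of the new boundary becomes a candidate. For $\pi'$ lies above some member $\pi$ of the old boundary. If $\beta$ does not refute $\pi$, then $\pi'=\pi$ by minimality. Otherwise, choose two points that $\pi'$ puts together and $\beta$ separates. Merging the blocks of $\pi$ that contain them gives an unrefuted partition that refines $\pi'$, and hence equals $\pi'$.

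The last step needs no comparisons among candidates. Reject a candidate at once if it is refuted or has a block violating (1). Otherwise it has at most $nm$ splits, and each can be tested against the stored facts. Each of the $m$ calls handles at most $n^2M(n,m)$ candidates, in polynomial time per candidate. Q.E.D.

Thus, for fixed $\kappa\ge1$, the optimal worst-case time for listing SPEC on $n^\kappa$ facts is $B(n)^{\alpha(\kappa)+o(1)}$. From $n^{(1/2)\ln n}$ facts onward, no listing procedure improves on $B(n)$ by an exponential factor in the worst case. Both statements hold whether or not P equals NP.

The conditions in parts 1 and 2 cannot simply be dropped. A learner that reads the facts directly can store them in place of SPEC, in the manner of (Hirsh, 1992), and can then test any proposed hypothesis quickly. The bounds measure what it costs to have the boundary itself, or to find the version space by hypothesis tests alone.

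## 7. Applications to Refinement Operators

In induction by refinement (Shapiro, 1981), the surviving hypotheses are conjoined to form a theory. Drop $T$ and $y$ from the definitions in Section 2. Each partition now names a universally quantified atom, and each fact is a negative literal. Consider a system whose conjecture is a set of unrefuted axioms of this form that entails every unrefuted axiom of this form.

Such a conjecture must contain all of $\mathrm{SPEC}(E)$. To see this, let $\pi\in\mathrm{SPEC}(E)$, and take a structure in which $P$ fails at just one tuple, whose pattern is $\pi$. The axioms false in this structure are the refinements of $\pi$. The conjecture entails $\pi$, so it includes one of them, and the only unrefuted one is $\pi$ itself.

Since $\mathrm{SPEC}(E)$ is itself a conjecture of the required kind, $M(n,m)$ is exactly the worst-case number of axioms needed. By lemma a, $n$ negative literals about two objects can already force $B(n)^{2/3+o(1)}$ axioms, however well the refinement operator avoids redundancy.

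## 8. Conclusion

For structural descriptions consisting of one universally quantified, function-free atom,[2] the worst-case cost of listing SPEC is settled, up to polynomial factors, by the size SPEC can attain. On polynomial evidence, the advantage over enumeration is a power of $B(n)$, given by the staircase of Corollary 1. The advantage ceases to be exponential at $n^{(1/2)\ln n}$ facts. Kelly's pessimism is therefore justified for abundant evidence, while on sparse evidence a large and precisely limited improvement is available.

I have not determined the best constants in Theorem 1, nor the corresponding exponents for hypotheses with several literals.

## References

C. Berge. (1989). *Hypergraphs: Combinatorics of Finite Sets.* Amsterdam: North-Holland.

N. G. de Bruijn. (1958). *Asymptotic Methods in Analysis.* Amsterdam: North-Holland.

E. R. Canfield. (1978). On a Problem of Rota. *Bulletin of the American Mathematical Society,* 84(1).

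E. R. Canfield. (1998). The Size of the Largest Antichain in the Partition Lattice. *Journal of Combinatorial Theory, Series A,* 83, 188-201.

F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. (1986). Some Intersection Theorems for Ordered Sets and Graphs. *Journal of Combinatorial Theory, Series A,* 43, 23-37.

M. L. Fredman and L. Khachiyan. (1996). On the Complexity of Dualization of Monotone Disjunctive Normal Forms. *Journal of Algorithms,* 21, 618-628.

D. Haussler. (1988). Quantifying Inductive Bias: AI Learning Algorithms and Valiant's Learning Framework. *Artificial Intelligence,* 36, 177-221.

H. Hirsh. (1992). Polynomial-Time Learning with Version Spaces. *Proceedings of the Tenth National Conference on Artificial Intelligence.*

K. T. Kelly. (n.d.). *Version Spaces, Structural Descriptions, and NP-Completeness.* Department of Philosophy, Carnegie Mellon University.

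D. J. Kleitman and K. J. Winston. (1982). On the Number of Graphs without 4-Cycles. *Discrete Mathematics,* 41, 167-172.

Y. Kobayashi, K. Kurita, and K. Wasa. (2026). *An ETH-Based Quasipolynomial Lower Bound for Dualization.* arXiv:2610.11473.

H. Mannila and H. Toivonen. (1997). Levelwise Search and Borders of Theories in Knowledge Discovery. *Data Mining and Knowledge Discovery,* 1, 241-258.

T. M. Mitchell. (1982). Generalization as Search. *Artificial Intelligence,* 18, 203-226.

J. W. Moon and L. Moser. (1965). On Cliques in Graphs. *Israel Journal of Mathematics,* 3, 23-28.

J. A. Noel, A. Scott, and B. Sudakov. (2018). Supersaturation in Posets and Applications Involving the Container Method. *Journal of Combinatorial Theory, Series A,* 154, 247-284.

E. Y. Shapiro. (1981). *Inductive Inference of Theories from Facts* (Research Report 192). Yale University, Department of Computer Science.

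E. Tomita, A. Tanaka, and H. Takahashi. (2006). The Worst-Case Time Complexity for Generating All Maximal Cliques and Computational Experiments. *Theoretical Computer Science,* 363, 28-42.

## Notes

[1] Take a finite, consistent set of literals in $T$ and $P$, none of whose facts refutes $\pi$. Let distinct names denote distinct objects, and add a new object $*$. Make $T$ true just where it is asserted. Make $P$ false just where it is denied and at the tuples $(a,*,\dots,*)$ for which $T(a)$ is not asserted. The resulting structure satisfies both the evidence and $\pi$.

[2] The results also hold for the existential definitions $T(y)\longleftrightarrow(\exists x_1)\cdots(\exists x_j)P(y,u_1,\dots,u_n)$. A fact is then a pair $\neg T(a)$, $P(a,c_1,\dots,c_n)$, and the general boundary takes the place of SPEC.
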